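\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Num}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{\textbf{The Price of Quadratic Regularization of Newton Method in Non-Euclidean Norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized Newton step is attractive because it amounts to one linear system. We study what such steps can achieve on convex functions whose Hessian is Lipschitz continuous in a non-Euclidean norm. We allow all deterministic methods, with an arbitrary positive definite regularizing matrix at each step. We prove that, in every norm, the best guarantee after a fixed number of steps is proportional to the cube of the distance from this norm to a Euclidean one. Hence, dimension-free rates exist only for norms that are Euclidean up to a constant. For the $\ell_p$-norm in $\R^n$ with $3 \le p \le \infty$, we show that the guarantee of one cubic Newton step costs $\Theta(n^{(p-2)/(3p-2)})$ steps, up to a logarithmic factor for $p=\infty$. The same construction proves that the best known exponents for solving $\ell_p$-regression by weighted least squares, including $n^{1/3}$ for $\ell_1$ and $\ell_\infty$, are optimal for deterministic black-box methods. Our upper bounds come from a new method with diagonal regularization. In the $\ell_\infty$-norm, its error after $k \ge n^{1/3}$ linear systems is $O(nk^{-3}+k^{-2})$.
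\end{abstract}

\section{Introduction}

Consider unconstrained minimization of a convex function $f$ on $\R^n$. Assume that its Hessian is Lipschitz continuous with constant $L$ in some norm $\|\cdot\|$, and that a solution lies within distance $R$ of the starting point. Then one step of the cubic Newton method \cite{NP} gives the error $\frac13 LR^3$, and $k$ steps of the contracting Newton method \cite{DN20} give $O(LR^3/k^2)$. These guarantees do not depend on the norm or on the dimension. For $\ell_p$-norms, the optimal rates are known up to logarithms \cite{CGM}. However, each step of these methods is a nonlinear problem involving the norm.

Gradient regularization, introduced by Mishchenko \cite{Mis} and by Doikov and Nesterov \cite{DN}, replaces this problem by a linear system:
\begin{equation}\label{eq-Step}
x_{k+1} \;=\; x_k - \bigl(\nabla^2 f(x_k) + B_k\bigr)^{-1}\nabla f(x_k), \qquad B_k \succ 0 .
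\end{equation}
Doikov and Nesterov treat arbitrary norms by means of a scaling function that is $\sigma$-strongly convex and has a $1$-Lipschitz gradient. Their complexity bound is proportional to $\sigma^{-3/2}$. The Hessian of such a function, at any point where it exists, defines a quadratic scaling function with the same $\sigma$, for which the step has the form \eqref{eq-Step}. Thus, the best value of $\sigma$ measures how close the norm is to a Euclidean one. For $\ell_1$ and $\ell_\infty$, it equals $1/n$.

So, the existing theory offers either dimension-free rates or steps that are linear systems. Can we have both, by choosing $B_k$ in a better way? If not, how many linear systems does a non-Euclidean norm cost?

In this paper, we study these questions in the following model. A \emph{call} returns one of the objects
\begin{equation}\label{eq-Calls}
\bigl(f(x), \nabla f(x)\bigr), \qquad \nabla^2 f(x)h, \qquad \bigl(\nabla^2 f(x) + B\bigr)^{-1}s ,
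\end{equation}
where the vectors $x,h,s$ and the matrix $B \succ 0$ are chosen by the method. The method is deterministic, it knows the norm, $L$ and $R$, and it may do any computations between the calls. This covers momentum, line searches and all rules for updating the regularizer. Denote by $\Err(k)$ the best error that can be guaranteed after $k$ calls, and by $\Num(\epsilon)$ the number of calls needed for the error $\epsilon$. Put $\omega = LR^3/\epsilon$.

Our first result is that the dependence on $\sigma$ cannot be removed in \emph{any} norm:
\begin{equation}\label{eq-IntroAll}
\frac{c\,LR^3}{\sigma^{3/2}k^9} \;\le\; \Err(k) \;\le\; \frac{2LR^3}{\sigma^{3/2}}, \qquad 2 \le k < \frac{1}{50\sqrt\sigma}.
\end{equation}
Hence, the assumption of \cite{DN}, with $\sigma$ bounded away from zero, is necessary for any dimension-free guarantee.

Secondly, we find the exact price for $\ell_p$-norms with $3 \le p \le \infty$. For $\omega \le 1$,
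\begin{equation}\label{eq-IntroLp}
\Num(\epsilon) \;=\; \Theta\Bigl(1 + n^{\frac{p-2}{3p-2}}\;\omega^{\frac{2p}{9p-6}}\Bigr),
\end{equation}
where for $p=\infty$ the two sides may differ by a logarithmic factor. In particular, one cubic Newton step in $\ell_\infty$ is worth $n^{1/3}$ calls. For $2 \le p \le 3$ and large $n$, we show that changing the regularizer gives essentially nothing over Euclidean acceleration.

The upper bound in \eqref{eq-IntroLp} is attained by a new method with diagonal matrices $B$, which works for all accuracies. In the $\ell_\infty$-norm, for $\omega \ge 1$, it needs
\begin{equation}\label{eq-IntroInf}
O\bigl((n\omega)^{1/3} + \omega^{1/2}\bigr)
\end{equation}
linear systems. For comparison, the bound of \cite{DN} has the order $n^{3/2}\omega^{1/2}$, with $R$ replaced by the radius of the initial level set. The optimal Euclidean methods \cite{MS,CHJJS} need $n^{3/7}\omega^{2/7}$ iterations, which exceeds \eqref{eq-IntroInf} for all $\omega<n^2$. We show that \eqref{eq-IntroInf} is tight, up to logarithms, at both ends of the range $1 \le \omega \le n^2$. We do not determine $\Num(\epsilon)$ strictly inside this range.

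Finally, our construction applies to $\ell_p$-regression with $n$ residuals. A constant-factor approximation for $p \in \{1,\infty\}$ can be found by $\tilde O(n^{1/3})$ weighted least squares problems \cite{CKMST,EV}. For $1<p<\infty$, the corresponding number is $\tilde O_p(n^{|p-2|/(2p+|p-2|)})$ \cite{AKPS}. We prove that none of these exponents can be improved by a deterministic method that uses weighted least squares as a black box, even with full weight matrices.

The known lower bounds for second-order methods \cite{ASS,CGM} let the method see the whole Hessian, so they do not account for the cost of the subproblem. The bounds for ball and proximal oracles \cite{Ball,ABJS} concern a regularizer fixed in advance. Our resisting oracle follows the idea used by Nemirovsky for matrix-vector products \cite{Nem}. The new ingredient is an answer that remains uninformative whichever Euclidean structure the method selects. In the Euclidean case, acceleration with one linear system per iteration was recently obtained in \cite{Doi}.

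\medskip\noindent
\textbf{Contents.} Section~\ref{sc-One} shows how to resist one linear system. In Section~\ref{sc-Reg}, we apply this to regression. Sections~\ref{sc-Lp} and~\ref{sc-All} contain the lower bounds for Newton methods in $\ell_p$-norms and in arbitrary norms. In Section~\ref{sc-Diag}, we analyze one stage of the new method, and in Section~\ref{sc-Comp} we derive its complexity.

\medskip\noindent
\textbf{Notation.} We write $x^{(i)}$ for coordinates, $e_i$ for basis vectors, $\la\cdot,\cdot\ra$ for the standard scalar product, and $\|\cdot\|_*$ for the dual norm. The letters $c$ and $C$ denote positive absolute constants. The starting point is the origin. Our problem class consists of convex twice differentiable functions that have a minimizer $x^*$ with $\|x^*\| \le R$ and satisfy
$$
|\la (\nabla^2 f(x) - \nabla^2 f(y))h, h\ra| \;\le\; L\|x-y\|\,\|h\|^2, \qquad x,y,h \in \R^n .
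$$
We put $f^* = f(x^*)$. If $Q_x$ is the second-order Taylor polynomial of $f$ at $x$, then
\begin{equation}\label{eq-Taylor}
|f(y) - Q_x(y)| \;\le\; \tfrac{L}{6}\|y-x\|^3 .
\end{equation}
By rescaling, $\Err(k)/(LR^3)$ does not depend on $L$ and $R$. Hence, in lower bounds we may choose convenient values for them.

A \emph{Euclidean seminorm} is the square root of a positive semidefinite quadratic form. For a finite-dimensional normed space $X$, let $\sigma(X)$ be the largest $\sigma \le 1$ such that some Euclidean norm satisfies $\sigma\|x\|^2 \le |x|^2 \le \|x\|^2$ on $X$. Note that $\sigma(X^*) = \sigma(X)$. We write $\sigma$ for the value corresponding to $(\R^n,\|\cdot\|)$. For $1 \le p \le \infty$, denote
$$
\mu = \mu_p = \Bigl|\frac12 - \frac1p\Bigr|, \qquad \nu = \nu_p = \frac{\mu}{1+\mu} = \frac{|p-2|}{2p+|p-2|} \;\le\; \frac13 .
$$
It is classical that $\sigma = n^{-2\mu}$ for the $\ell_p$-norm.

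\section{Resisting one linear system}\label{sc-One}

All our lower bounds reduce to weighted projections onto an unknown linear subspace $V$:
$$
P_V(B,s) \;=\; \argmin_{v \in V}\bigl[\tfrac12\la Bv,v\ra - \la s,v\ra\bigr], \qquad B \succ 0 .
$$
We call the pair $(B,s)$ a \emph{query}. Note that
\begin{equation}\label{eq-Opt}
v = P_V(B,s) \quad\Longleftrightarrow\quad v \in V \ \text{ and } \ s - Bv \perp V .
\end{equation}

We build $V$ while answering the queries. A \emph{state} is a triple $(U,W,\xi)$ of two linear subspaces and a vector, such that $W \perp U$ and $W \perp \xi$. The subspace $U$ collects the answers $v$, and $W$ collects the residuals $s - Bv$. The vector $\xi$ is a good point of $V$ that we wish to hide. For a state and a query, define the Euclidean seminorm
\begin{equation}\label{eq-Semi}
|x| \;=\; \min_{y \in U}\la B(x-y), x-y\ra^{1/2}.
\end{equation}
Its kernel is $U$.

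The next lemma lets us move the hidden point by a vector $\delta$, and spoil the answer by a vector $u$. It only requires $|u| \le |\delta|$. In a non-Euclidean norm, $u$ can still be much longer than $\delta$.

\begin{lemma}\label{lm-One}
For every state $(U,W,\xi)$ and query $(B,s)$, there is a subspace $Z$ of codimension at most $\dim W + 2$ with the following property. Let $\delta,u \in Z$, $|\delta|>0$, and $|u| \le |\delta|$. Then, after a possible change of the sign of $u$, there exist $\lambda \in [\frac12,1]$ and a vector $v$ such that, for
$$
y \;=\; \xi + (1-\lambda)\delta + \lambda u,
$$
the triple $U_+ = U + \R y$, $\;W_+ = W + \R(s-Bv)$, $\;\xi_+ = \xi+\delta$ is a state, and $v \in U_+$.
\end{lemma}

\begin{proof}
For $x \in \R^n$, let $\tilde x = x - P_U(B,Bx)$. Then $B\tilde x \perp U$, and $(x,x') = \la B\tilde x, x'\ra$ is the symmetric bilinear form of the seminorm \eqref{eq-Semi}. Put $v_0 = P_U(B,s)$ and $s_0 = s - Bv_0$, so that $s_0 \perp U$. Define
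$$
Z \;=\; \{x \in W^\perp : \ \la s_0,x\ra = 0, \ (\xi,x) = 0\}.
$$
Choose the sign of $u$ so that $(\delta,u) \le 0$, and set
$$
\lambda \;=\; \frac{(\delta,\delta-u)}{|\delta-u|^2} \;=\; \frac{|\delta|^2 - (\delta,u)}{|\delta|^2 + |u|^2 - 2(\delta,u)} \;\in\; [\tfrac12,1].
$$
Since $y = \xi + \delta - \lambda(\delta-u)$ and $\delta - u \in Z$, we have $(y,\delta-u) = 0$.

Choose $\alpha$ with $\alpha|y|^2 = \la s_0,y\ra$. This is also possible when $|y|=0$, because then $y \in U$. Put $v = v_0 + \alpha\tilde y \in U_+$. The residual $s - Bv = s_0 - \alpha B\tilde y$ is orthogonal to $U$, to $y$, and to $\delta-u$. Hence, it is orthogonal to $U_+$ and to $\xi_+ = y + \lambda(\delta-u)$. Finally, $W$ is orthogonal to $y$ and $\xi_+$, since $\xi,\delta,u \in W^\perp$.
\end{proof}

Let us start from a state $(\{0\},\{0\},\xi_0)$ and answer $N$ queries by Lemma~\ref{lm-One}. At the $t$th query, the subspace $Z$ has codimension at most $t+1$, and
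\begin{equation}\label{eq-Seq}
y_t = \xi_{t-1} + (1-\lambda_t)\delta_t + \lambda_t u_t, \qquad \xi_t = \xi_{t-1} + \delta_t .
\end{equation}
At the end, we put
\begin{equation}\label{eq-UV}
U = \Span\{y_1,\dots,y_N\}, \qquad \xi = \xi_N, \qquad V = U + \R\xi .
\end{equation}
All answers belong to $U$. By \eqref{eq-Opt}, \emph{they are correct both for $U$ and for $V$}. It remains to choose the vectors $\delta_t$ and $u_t$.

\section{Regression in $\ell_p$-norms}\label{sc-Reg}

Large subspaces of $\ell_\infty^b$ are known to be far from Euclidean (see \cite{FJ}). We need this fact in the following form.

\begin{lemma}\label{lm-Cube}
Let $Y \subseteq \R^b$ be a subspace of dimension at least $b/2$, with a Euclidean norm $|\cdot|$. Then there exist $\delta,u \in Y$ such that $\|\delta\|_\infty \le 1$, $|u| \le |\delta|$, and $\|u\|_\infty \ge \frac14\sqrt b$.
\end{lemma}

\begin{proof}
Write $x^{(i)} = (g_i,x)$ for $x \in Y$, where $g_i \in Y$ and $(\cdot,\cdot)$ is the scalar product of $|\cdot|$. After scaling this norm, we have $\max_i|g_i| = 1$. The quadratic form $\|x\|_2^2 = \sum_i (g_i,x)^2$ has trace at most $b$, so at most $b/4$ of its eigenvalues exceed $4$. Hence, $\|x\|_2 \le 2|x|$ on a subspace $Y' \subseteq Y$ of dimension at least $b/4$.

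Let $\delta$ be a vertex of the polytope $\{x \in Y' : \|x\|_\infty \le 1\}$. At least $b/4$ of its coordinates are equal to $\pm1$, and thus $|\delta| \ge \frac14\sqrt b$. Take $u = |\delta|g_i$, where $|g_i|=1$. Then $u^{(i)} = |u| = |\delta|$.
\end{proof}

\begin{lemma}\label{lm-Hide}
Let $n \ge 512N^3$. Any $N$ adaptive queries can be answered so that the objects \eqref{eq-UV} satisfy $\xi^{(1)} = y_1^{(1)} = 1$, $\|\xi\|_\infty \le 1$, and
\begin{equation}\label{eq-Hide}
\|x\|_q \;\ge\; \frac{\sqrt n}{23\,N^{3/2-1/q}}\,|x^{(1)}|, \qquad x \in U, \quad 1 \le q \le \infty .
\end{equation}
\end{lemma}

\begin{proof}
Take $\xi_0 = e_1$ and disjoint blocks $I_1,\dots,I_N \subseteq \{2,\dots,n\}$ of size
$$
b \;=\; \lfloor (n-1)/N\rfloor \;\ge\; n/(2N) \;\ge\; 256N^2 .
$$
At the $t$th query, let $Y$ consist of the vectors of $Z$ supported on $I_t$. Then $\dim Y \ge b-t-1 \ge b/2$. The previous vectors $y_j$ vanish on $I_t$, so \eqref{eq-Semi} is a norm on $Y$. Choose $\delta_t,u_t \in Y$ by Lemma~\ref{lm-Cube}, and let $i_t \in I_t$ be an index with $|u_t^{(i_t)}| \ge \frac14\sqrt b$. The claims on $\xi$ and $y_1$ follow from \eqref{eq-Seq}.

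Let $x = \sum_t\alpha_ty_t$ and $A = \sum_t|\alpha_t|$. Then $|x^{(1)}| = |\sum_t\alpha_t| \le A$. On the block $I_t$, the vector $x$ coincides with
$$
\alpha_t\lambda_tu_t + \Bigl((1-\lambda_t)\alpha_t + \sum_{j>t}\alpha_j\Bigr)\delta_t .
$$
Therefore, $|x^{(i_t)}| \ge \frac18\sqrt b\,|\alpha_t| - A$. By H\"older's inequality,
$$
N^{1-1/q}\|x\|_q \;\ge\; \sum_{t=1}^N|x^{(i_t)}| \;\ge\; A\Bigl(\frac{\sqrt b}{8} - N\Bigr) \;\ge\; \frac{A\sqrt b}{16} \;\ge\; \frac{|x^{(1)}|}{23}\sqrt{\frac nN}. \qedhere
$$
\end{proof}

Consider now the regression problem $\min\{\|x\|_p : x \in \mathcal A\}$, where $\mathcal A \subseteq \R^n$ is the affine set of residuals. A \emph{least squares call} returns
$$
\argmin_{x \in \mathcal A}\bigl[\tfrac12\la Bx,x\ra - \la s,x\ra\bigr]
$$
for any chosen $B \succ 0$ and $s$.

\begin{theorem}\label{th-Reg}
Let $1 \le p \le \infty$. Consider a deterministic method that accesses $\mathcal A$ only by $k \ge 1$ least squares calls and always returns a point $\hat x \in \mathcal A$. Then, for some affine set $\mathcal A \not\ni 0$,
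$$
\|\hat x\|_p \;\ge\; \frac{n^{\mu}}{66\,k^{1+\mu}}\;\min_{x \in \mathcal A}\|x\|_p .
$$
In particular, any constant approximation factor requires $\Omega(n^\nu)$ calls.
\end{theorem}

\begin{proof}
If $k > n^{1/3}/16$, the factor is less than one and there is nothing to prove. Otherwise, Lemma~\ref{lm-Hide} applies with $N = 2k$. Note that $23N^{1+\mu} \le 66k^{1+\mu}$.

Let $p \ge 2$. Put $\mathcal A(V) = \{x \in V : x^{(1)} = 1\}$. A least squares call returns the vector $P_V(B,s) + \beta P_V(B,e_1)$, where $\beta$ makes the first coordinate equal to one. So, it costs two queries. The method receives the same answers for $\mathcal A(U)$ and $\mathcal A(V)$. Hence, $\hat x \in \mathcal A(U)$, and $\|\hat x\|_p$ is bounded from below by \eqref{eq-Hide}. On the other hand, $\xi \in \mathcal A(V)$ and $\|\xi\|_p \le n^{1/p}$. This proves the claim for $\mathcal A(V)$.

Let $p<2$ and $1/p+1/q = 1$. Put $\mathcal A(V) = e_1 + V^\perp$. A least squares call returns $B^{-1}(s+v)$, where $v = P_V(B^{-1}, e_1 - B^{-1}s)$. Again, the answers for $\mathcal A(U)$ and $\mathcal A(V)$ are the same. Since $\hat x \in \mathcal A(V)$, we have $\la\hat x,\xi\ra = 1$, and so $\|\hat x\|_p \ge n^{-1/q}$. By duality and \eqref{eq-Hide},
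$$
0 \;<\; \min_{x \in \mathcal A(U)}\|x\|_p \;=\; \max\{y^{(1)} : y \in U, \ \|y\|_q \le 1\} \;\le\; \frac{23N^{1+\mu}}{\sqrt n}.
$$
This proves the claim for $\mathcal A(U)$.
\end{proof}

\section{Lower bounds for Newton methods}\label{sc-Lp}

Let us hide the subspace $V$ in the Hessian. Denote by $\Pi$ the orthogonal projector onto $V$, and consider
\begin{equation}\label{eq-Hard}
f(x) \;=\; \tfrac M2\|x - \Pi x\|_2^2 + \phi(x),
\end{equation}
where $M>0$, and $\phi$ is convex and twice differentiable. The first term is quadratic, so it does not affect $L$.

\begin{lemma}\label{lm-Red}
Each call \eqref{eq-Calls} for the function \eqref{eq-Hard} can be answered using $\phi(x)$, $\nabla\phi(x)$, $\nabla^2\phi(x)$, and one query to $P_V$.
\end{lemma}

\begin{proof}
For the first two types of calls, we need only $\Pi x = P_V(I,x)$ or $\Pi h = P_V(I,h)$. For the third type, put $H = \nabla^2\phi(x) + B$ and $J = (MI+H)^{-1}$. The matrix $JH$ is symmetric and positive definite. Let
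$$
v = P_V(JH, Js), \qquad h = J(s + Mv).
$$
Then $h - v = Js - JHv \perp V$ by \eqref{eq-Opt}. Hence, $v = \Pi h$, and $M(h - \Pi h) + Hh = s$, as required.
\end{proof}

\begin{theorem}\label{th-Lp}
Consider the $\ell_p$-norm with $2 \le p \le \infty$. Let $\bar p = \max\{p,3\}$ and $q = \min\{\bar p, \ln n\}$. Then
\begin{equation}\label{eq-LowLp}
\Err(k) \;\ge\; \frac{c\,LR^3}{q^2}\cdot\frac{n^{3/2-3/p}}{k^{9/2-3/\bar p}}, \qquad 1 \le k \le \frac{n^{\nu_{\bar p}}}{400}.
\end{equation}
\end{theorem}

\begin{proof}
The range of $k$ is empty unless $n \ge 400^3$, so we may assume that $q \ge 3$. Put
$$
N = k+1, \qquad G = \frac{\sqrt n}{23\,N^{3/2-1/q}}, \qquad M = 16G^3 .
$$
If $q = \ln n$, then $n^{1/3-\nu_q} = \exp\frac{4q}{9q-6} \le 2$. Thus, in all cases, $N \le n^{\nu_q}/100$. This implies $n \ge 512N^3$ and $G \ge 4n^{1/q}$.

We use the function \eqref{eq-Hard} with
$$
\phi(x) \;=\; \tfrac M2\bigl(x^{(1)}-1\bigr)^2 + \|x\|_q^3 .
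$$
Let us estimate its Lipschitz constant. Write $\|x\|_q^3 = S(x)^{3/q}$ with $S(x) = \sum_i|x^{(i)}|^q$. Let $\|x\|_q=1$, and let all coordinates of $x$ be nonzero. By H\"older's inequality, for $j \le 3$ the multilinear form $D^jS(x)$ is bounded by $q^j$ on unit vectors of $\ell_q$. By the chain rule, the third derivative of $S^{3/q}$ is bounded by
$$
\tfrac3q\bigl(q^3 + 3q^3 + 2q^3\bigr) \;=\; 18q^2 .
$$
By homogeneity, this holds everywhere outside the coordinate hyperplanes. The Hessian of $\|x\|_q^3$ is continuous on $\R^n$, so it is $18q^2$-Lipschitz in $\ell_q$. Since $\|h\|_q \le e\|h\|_p$, we can take $L = 18e^3q^2$.

Answer the $k$ calls by Lemmas~\ref{lm-Red} and~\ref{lm-Hide}. Use the last query for computing $\hat v = \Pi\hat x$, where $\hat x$ is the output of the method. Thus, $\hat v \in U$. The resulting function is coercive, and its minimizer satisfies
$$
\|x^*\|_q^3 \;\le\; f^* \;\le\; f(\xi) \;=\; \|\xi\|_q^3 \;\le\; n^{3/q} \;\le\; G^3/64 .
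$$
Hence, $\|x^*\|_p \le n^{1/p}$ if $p \le q$, and $\|x^*\|_p \le e$ otherwise. So, we can take $R = e\,n^{1/p}$.

Assume that $f(\hat x) < G^3/8$. Then $\|\hat x - \hat v\|_2 < \frac18$ and $|\hat x^{(1)}-1| < \frac18$. Therefore, $\hat v^{(1)} \ge \frac34$, and \eqref{eq-Hide} gives $\|\hat x\|_q \ge \frac34G - \frac18 \ge \frac12G$. This is a contradiction. Consequently, $f(\hat x) - f^* \ge G^3/10$. It remains to divide by $LR^3$, using $q \le \bar p$ and $N \le 2k$.
\end{proof}

\begin{remark}
For $2 \le p \le 3$, inequality \eqref{eq-LowLp} reads $\Err(k) \ge cLR^3\sigma^{-3/2}k^{-7/2}$. This is the rate of the Euclidean methods \cite{MS,CHJJS}, up to the logarithmic cost of their search for the regularization parameter. For any $\sigma$ and $k$, we can choose $n$ and $p \in [2,3]$ to which this bound applies. Hence, in the worst norm with a given $\sigma$, Euclidean acceleration is essentially optimal.
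\end{remark}

\section{Arbitrary norms}\label{sc-All}

Our model is invariant under linear changes of variables. In this section, we choose coordinates in which $\|x\| \le \|x\|_2 \le \sigma^{-1/2}\|x\|$. Let us start with a simple upper bound.

\begin{lemma}\label{lm-First}
Let $\|\cdot\| \le \|\cdot\|_2$ and $\|x^*\|_2 \le D$. Then the point $x = -(\nabla^2f(0) + LD\,I)^{-1}\nabla f(0)$ satisfies $\|x\|_2 \le \frac32D$ and $f(x) - f^* \le 2LD^3$.
\end{lemma}

\begin{proof}
The Hessian is $L$-Lipschitz in $\|\cdot\|_2$ too. Put $H = \nabla^2f(0)$ and $g = \nabla f(0) + Hx^*$. Since $\nabla f(x^*) = 0$, we have $\|g\|_2 \le \frac12LD^2$. The first claim follows from $x = (H + LD\,I)^{-1}(Hx^* - g)$. Further, $x$ minimizes $Q_0(\cdot) + \frac{LD}{2}\|\cdot\|_2^2$, so $Q_0(x) \le Q_0(x^*) + \frac12LD^3$. It remains to apply \eqref{eq-Taylor} at $x$ and at $x^*$.
\end{proof}

For the lower bound, we have to show that a few linear constraints cannot make a norm Euclidean. We use John's theorem \cite{John} in the following form: on a normed space $Y$ of dimension $m$, there exist functionals $g_i$ of norm one and weights $c_i>0$ such that $\sum_ic_i = m$ and $\|y\|^2 \le \sum_ic_i\la g_i,y\ra^2$ for all $y \in Y$.

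\begin{lemma}\label{lm-John}
Let $Y$ and $Z$ be subspaces of a finite-dimensional normed space, and let $\dim Y \le m$, where $m \ge 1$. Assume that, for some $\kappa \ge 1$, a Euclidean seminorm satisfies $\dist(x,Y) \le |x|_0 \le \kappa\|x\|$ on $Z$. Then $\sigma(Z) \ge 1/(10m\kappa^2)$.
\end{lemma}

\begin{proof}
Extend John's functionals of $Y$ to the whole space, preserving their norms, and put $|x|_1^2 = \sum_ic_i\la g_i,x\ra^2 \le m\|x\|^2$. Let $y \in Y$ be the nearest point to $x \in Z$. Then
$$
\|x\| \;\le\; \|x-y\| + |y|_1 \;\le\; |x|_1 + (1+\sqrt m)\|x-y\| \;\le\; |x|_1 + 2\sqrt m\,|x|_0 .
$$
Hence, $\|x\|^2 \le 2|x|_1^2 + 8m|x|_0^2 \le 10m\kappa^2\|x\|^2$ on $Z$.
\end{proof}

\begin{lemma}\label{lm-Pair}
Let $Z \subseteq \R^n$ have codimension at most $m$, and let $Y \subseteq \R^n$ have dimension at most $m-1$. Let $|\cdot|$ be a Euclidean seminorm whose kernel lies in $Y$. Assume that $\kappa = 1/(10m\sqrt\sigma) > 1$. Then there exist $\delta,u \in Z$ and a vector $a \perp Y + \R\delta$ such that
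$$
\|\delta\| \le 1, \qquad |\delta|>0, \qquad |u| \le |\delta|, \qquad \|a\|_* \le 1, \qquad \la a,u\ra \ge \kappa .
$$
\end{lemma}

\begin{proof}
The dual space of $Z$ is the quotient of $(\R^n,\|\cdot\|_*)$ by $Z^\perp$. Hence, some Euclidean seminorm satisfies $\dist_*(g,Z^\perp) \le |g|_0 \le \sigma(Z)^{-1/2}\|g\|_*$ for all $g$. Lemma~\ref{lm-John}, applied to the whole dual space, gives $\sigma \ge \sigma(Z)/(10m)$. In other words,
\begin{equation}\label{eq-SigZ}
\sigma(Z) \;\le\; 1/(10m\kappa^2).
\end{equation}

Let $\delta$ maximize $|\cdot|$ on the unit ball of $Z$. If $|\delta|=0$, then $Z \subseteq Y$, and Lemma~\ref{lm-John} with the zero seminorm gives $\sigma(Z) \ge 1/(10m)$. This contradicts \eqref{eq-SigZ}. Thus, $|\delta|>0$. Put $Y' = Y + \R\delta$ and
$$
\kappa' \;=\; \max\{\dist(u,Y') : \ u \in Z, \ |u| \le |\delta|\}.
$$
The maximum is attained at some $u$, since the kernel of $|\cdot|$ lies in $Y'$. On $Z$, we have $\dist(x,Y') \le \kappa'|x|/|\delta| \le \kappa'\|x\|$. By Lemma~\ref{lm-John} and \eqref{eq-SigZ}, $\max\{1,\kappa'\} \ge \kappa$, and so $\kappa' \ge \kappa$. Finally, take $a \perp Y'$ with $\|a\|_* = 1$ and $\la a,u\ra = \dist(u,Y')$.
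\end{proof}

The cube of a general norm need not have a Lipschitz Hessian. Therefore, we now build the function $\phi$ along with the subspace $V$.

\begin{theorem}\label{th-All}
In every norm, $\Err(2) \le 2LR^3\sigma^{-3/2}$ and
$$
\Err(k) \;\ge\; \frac{c\,LR^3}{\sigma^{3/2}k^9}, \qquad 1 \le k < \frac{1}{50\sqrt\sigma}.
$$
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lm-First} with $D = R/\sqrt\sigma$. For the lower bound, put $N = k+1$, $m = 2N+1 \le 5k$, and
$$
\kappa = \frac{1}{10m\sqrt\sigma} > 1, \qquad G = \frac{\kappa}{4N}, \qquad \eta = \frac{G}{4G+1}, \qquad M = \frac{2G^3}{\eta^2}.
$$
Fix $\xi_0$ and $a_0$ with $\|\xi_0\| = \|a_0\|_* = \la a_0,\xi_0\ra = 1$. We use the function \eqref{eq-Hard} with
$$
\phi(x) \;=\; \frac M2\bigl(\la a_0,x\ra - 1\bigr)^2 + \frac1N\sum_{t=1}^N|\la a_t,x\ra|^3, \qquad \|a_t\|_* \le 1 .
$$
Thus, we can take $L=6$.

Let $x_1,\dots,x_k$ be the points of the calls, and let $x_N$ be the output. The vector $a_t$ will be orthogonal to $x_1,\dots,x_t$. Hence, the value and the first two derivatives of $\phi$ at $x_t$ depend only on $a_0,\dots,a_{t-1}$. So, Lemma~\ref{lm-Red} turns the $t$th call into a query before $a_t$ is chosen. The last query computes $\hat v = \Pi x_N$.

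At the $t$th query, choose $\delta_t,u_t,a_t$ by Lemma~\ref{lm-Pair}, applied to the seminorm \eqref{eq-Semi} and to the subspaces
$$
Z \cap \{a_0,\dots,a_{t-1}\}^\perp, \qquad \Span\{y_1,\dots,y_{t-1},\,\xi_{t-1},\,x_1,\dots,x_t\},
$$
where $Z$ comes from Lemma~\ref{lm-One}. The first subspace has codimension at most $2t+1$, and the second has dimension at most $2t$. By \eqref{eq-Seq}, for $t,j \ge 1$ and $j \ne t$, we get
$$
\la a_0,\xi\ra = \la a_0,y_t\ra = 1, \qquad \la a_t,\xi\ra = \la a_t,y_j\ra = 0, \qquad |\la a_t,y_t\ra| \ge \kappa/2 .
$$
Therefore, $f(\xi) = 0 = f^*$, and we can take $R = N+1 \le 3k$. Moreover,
\begin{equation}\label{eq-OnU}
\frac1N\sum_{t=1}^N|\la a_t,x\ra| \;\ge\; 2G\,|\la a_0,x\ra|, \qquad x \in U .
\end{equation}

Assume that $f(x_N) < G^3$. Then $\|x_N - \hat v\| < \eta$ and $|\la a_0,x_N\ra - 1| < \eta$. Since $\hat v \in U$, inequality \eqref{eq-OnU} gives
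$$
\frac1N\sum_{t=1}^N|\la a_t,x_N\ra| \;\ge\; 2G(1-2\eta) - \eta \;=\; G .
$$
By Jensen's inequality, $f(x_N) \ge G^3$, which is a contradiction. Thus, the error is at least $G^3 \ge (400k^2\sqrt\sigma)^{-3}$, while $LR^3 \le 162k^3$.
\end{proof}

\begin{corollary}
A family of normed spaces admits common constants $k$ and $A$ with $\Err(k) \le A\,LR^3$ if and only if its parameters $\sigma$ are bounded away from zero. In every norm, the error $LR^3$ requires at least $c\,\sigma^{-1/6}$ calls.
\end{corollary}

\section{Diagonal regularization}\label{sc-Diag}

We now construct a method that matches Theorem~\ref{th-Lp}. From now on, $\|\cdot\| = \|\cdot\|_p$ with $3 \le p \le \infty$, and $D = n^\mu R$. Thus, $\|x^*\|_2 \le D$.

The method combines three known devices: contraction of the Newton model \cite{DN20}, increasing the weights of large coordinates \cite{CKMST,EV}, and damping of long steps \cite{CHJJS}. The weights are carried over from one Newton model to the next, so that all models share one budget of the order $D^2$. This is why the price $n^\nu$ is not paid anew for each model.

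The method runs in stages. A stage receives a point $x_0$ and a bound $\Delta \ge f(x_0) - f^*$. Let $\Lambda = 10^{12}$; we make no attempt to optimize the constants. The parameters of the stage are
$$
r = \max\Bigl\{R, \Bigl(\frac{\Delta}{\Lambda L}\Bigr)^{1/3}\Bigr\}, \qquad
K = 48\Bigl\lceil\Bigl(\frac{\Lambda Lr^3}{\Delta}\Bigr)^{1/2}\Bigr\rceil, \qquad
T = \Bigl\lceil\Bigl(\frac{3D^2}{Kr^2}\Bigr)^{\frac{1}{2+2\mu}}\Bigr\rceil,
$$
$$
\gamma = \frac{48}{K}, \qquad \rho = D\sqrt{\frac{12}{KT}}, \qquad a = \frac{D^2}{\Delta T}.
$$
Since $2+2\mu = 3-2/p$, they satisfy
\begin{equation}\label{eq-Par}
\gamma \le 1, \qquad \Lambda L\gamma^2r^3 \le \Delta, \qquad \rho\,T^{1/p} \le 2rT .
\end{equation}
For a vector of weights $w$, put $\|x\|_w^2 = \sum_iw^{(i)}(x^{(i)})^2$. Define the threshold
$$
\beta(t) = 4r\Bigl(\frac{r^2t}{D^2}\Bigr)^{\frac{1}{p-2}} \ \text{ for } p<\infty, \qquad \beta(t) = 4r \ \text{ for } p=\infty .
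$$

\begin{equation}\label{met-Stage}
\fbox{\begin{minipage}{0.86\textwidth}
\begin{center}\textbf{One Stage of Newton Method with Diagonal Regularization}\end{center}
\textbf{Initialization.} Set $z = 0$ and $w = (1,\dots,1)$.

\medskip
\textbf{$j$th phase ($0 \le j < K$).}

\smallskip
1). Set $q_j(v) = Q_{x_j}\bigl((1-\gamma)x_j + \gamma v\bigr)$, $\;\tau_j = 0$, and $m_j = 0$.

\smallskip
2). Repeat the following \emph{step} $T$ times.

\smallskip
\quad a) Compute $v = \argmin_u\bigl[a\,q_j(u) + \frac12\|u-z\|_w^2\bigr]$.

\smallskip
\quad b) Set $\theta = \min\{1, \rho/\|v-z\|_w\}$ and $y = z + \theta(v-z)$.

\smallskip
\quad c) Add $\theta/T$ to $\tau_j$ and $\theta v/T$ to $m_j$. Set $z = y$.

\smallskip
\quad d) \emph{Reset} each coordinate $i$ with $|z^{(i)}| > \beta(w^{(i)})$:

\qquad\; put $z^{(i)} = 0$ and multiply $w^{(i)}$ by $4$.

\smallskip
3). Set $x_{j+1} = (1-\gamma\tau_j)x_j + \gamma m_j$.

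\medskip
\textbf{Output.} $x_+ = \sum_{j<K}\tau_jx_j \big/ \sum_{j<K}\tau_j$.
\smallskip
\end{minipage}}
\end{equation}

Each step needs one linear system and $O(n)$ other operations. Indeed, the vector $h = \gamma(v - x_j)$ solves
$$
\bigl(\nabla^2f(x_j) + B\bigr)h \;=\; -\nabla f(x_j) + \gamma B(z - x_j), \qquad B = \frac{\mathrm{Diag}(w)}{a\gamma^2}.
$$
Our analysis uses the potential $\Phi = \frac12\|z - x^*\|_w^2$. Let us first bound the effect of the resets.

\begin{lemma}\label{lm-Reset}
The total increase of $\Phi$ caused by resets during a stage is at most $\frac83D^2$. Moreover, if $\Phi \le 6D^2$ at the beginning of a step, then $\|z\| \le 8r$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$, and write $t = w^{(i)}$ and $s = (x^*)^{(i)}$. Its reset changes $\Phi$ by $\frac t2\bigl(4s^2 - (y^{(i)}-s)^2\bigr)$. If $4|s| \le \beta(t)$, this is nonpositive. For $p=\infty$, this is always the case. Otherwise, the change is at most $2ts^2$, and $t < (D/r)^2(|s|/r)^{p-2}$. The weights $t$ at different resets of this coordinate are distinct powers of $4$. Hence, its total contribution is at most $\frac83D^2(|s|/r)^p$. Summing over $i$ and using $\|x^*\| \le r$, we get the first claim.

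At the beginning of a step, $|z^{(i)}| \le \beta(w^{(i)})$ for all $i$. This proves the second claim for $p=\infty$. Let $p<\infty$. The coordinates with $|z^{(i)}| \le 2|(x^*)^{(i)}|$ form a vector of norm at most $2r$. For the other coordinates,
$$
|z^{(i)}|^p \;\le\; 4\beta(w^{(i)})^{p-2}\bigl(z^{(i)} - (x^*)^{(i)}\bigr)^2 \;=\; \frac{(4r)^p}{4D^2}\,w^{(i)}\bigl(z^{(i)} - (x^*)^{(i)}\bigr)^2 .
$$
The sum of these terms is at most $3(4r)^p$. Thus, $\|z\| \le 2r + 4\cdot3^{1/3}r \le 8r$.
\end{proof}

A single vector $v$ can have very large coordinates, as in the lower bound. The next lemma shows that they disappear after averaging.

\begin{lemma}\label{lm-Aver}
Assume that $\|z\| \le 8r$ at the beginning of each of the first $t$ steps of the $j$th phase. Then $\|m_j\| \le 30r$ after these steps.
\end{lemma}

\begin{proof}
Index the steps by $\ell = 1,\dots,t$. Let $z_\ell$ and $w_\ell$ be the values at the beginning of step $\ell$, and let $d_\ell = y_\ell - z_\ell$. Denote by $[x]_\ell$ the restriction of $x$ to the coordinates reset at this step. Then
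$$
\theta_\ell v_\ell = y_\ell - (1-\theta_\ell)z_\ell, \qquad y_\ell = z_{\ell+1} + [z_\ell + d_\ell]_\ell \quad (\ell<t), \qquad y_t = z_t + d_t .
$$
Therefore,
$$
T\|m_j\| \;\le\; 24rT + \|d_t\| + \Bigl\|\sum_{\ell<t}[d_\ell]_\ell\Bigr\| .
$$
Put $g_\ell = \mathrm{Diag}(w_\ell)^{1/2}d_\ell$. By the choice of $\theta$, we have $\|d_\ell\| \le \|g_\ell\| \le \|g_\ell\|_2 \le \rho$. The weights of a coordinate at its resets are distinct powers of $4$. Hence, the $i$th coordinate of the last sum is at most $2\max_\ell|g_\ell^{(i)}|$ in absolute value, and the norm of this sum is at most $2\rho T^{1/p}$. By \eqref{eq-Par}, $T\|m_j\| \le 24rT + 3\rho T^{1/p} \le 30rT$.
\end{proof}

Now we can show that one stage halves the error.

\begin{theorem}\label{th-Stage}
Let $f(x_0) - f^* \le \Delta$ and $\|x_0\| \le 2100r$. Then $f(x_+) - f^* \le \Delta/2$ and $\|x_+\| \le 1615r$.
\end{theorem}

\begin{proof}
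The function minimized in a) is $1$-strongly convex in $\|\cdot\|_w$. Hence,
$$
a\,q_j(v) + \tfrac12\|v-z\|_w^2 + \tfrac12\|v-x^*\|_w^2 \;\le\; a\,q_j(x^*) + \tfrac12\|z-x^*\|_w^2 .
$$
Since $y = (1-\theta)z + \theta v$, convexity of the squared norm gives
\begin{equation}\label{eq-Inner}
a\theta\bigl(q_j(v) - q_j(x^*)\bigr) + \tfrac\theta2\|v-z\|_w^2 + \tfrac12\|y-x^*\|_w^2 \;\le\; \tfrac12\|z-x^*\|_w^2 .
\end{equation}

Let us prove by induction that $\Phi \le 6D^2$ at the beginning of every step. Initially, $\Phi \le \frac12D^2$. Assume that the claim holds for all steps made so far. If the last of them lies inside a phase, we truncate this phase and define its final point by 3), with the current values of $\tau_j$ and $m_j$. By Lemmas~\ref{lm-Reset} and~\ref{lm-Aver}, $\|m_j\| \le 30r$ for all phases so far. Since $\gamma K = 48$ and $\tau_j \le 1$, we get
\begin{equation}\label{eq-Norm}
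\|x_j\| \;\le\; \pi_j\|x_0\| + 1440r \;\le\; 3540r, \qquad \pi_j = \prod_{i<j}(1-\gamma\tau_i).
\end{equation}
Thus, both points $x_{j+1}$ and $(1-\gamma)x_j + \gamma x^*$ lie within distance $3600\gamma r$ of $x_j$. At these points, the error in \eqref{eq-Taylor} is at most $\zeta = \frac L6(3600\gamma r)^3$. By \eqref{eq-Par},
$$
2K\zeta \;=\; 16\cdot3600^3\,L\gamma^2r^3 \;\le\; \Delta .
$$

Denote $F_j = f(x_j) - f^*$. By convexity of $f$, we have $q_j(x^*) \le f(x_j) - \gamma F_j + \zeta$. Further,
$$
x_{j+1} \;=\; (1-\tau_j)x_j + \frac1T\sum\theta\bigl((1-\gamma)x_j + \gamma v\bigr),
$$
where the sum is over the steps of the phase. This is a convex combination, and $Q_{x_j}$ is convex. Therefore,
\begin{equation}\label{eq-Outer}
F_{j+1} + \gamma\tau_jF_j \;\le\; F_j + 2\zeta + \frac1T\sum\theta\bigl(q_j(v) - q_j(x^*)\bigr).
\end{equation}
Multiply \eqref{eq-Outer} by $aT = D^2/\Delta$ and sum over the phases. Add inequalities \eqref{eq-Inner} for all steps, and account for the resets by Lemma~\ref{lm-Reset}. Since the last residual is nonnegative, we obtain
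\begin{equation}\label{eq-Main}
\Phi + \frac{\gamma D^2}{\Delta}\sum_j\tau_jF_j + \sum_{\text{steps}}\frac\theta2\|v-z\|_w^2 \;\le\; \frac{D^2}{\Delta}(F_0 + 2K\zeta) + \frac{D^2}{2} + \frac{8D^2}{3} \;\le\; 6D^2 ,
\end{equation}
where $\Phi$ is the value after the last step. This completes the induction. So, \eqref{eq-Norm} and \eqref{eq-Main} hold for the whole stage.

A step with $\theta<\frac12$ contributes $\rho^2/(2\theta) > 12D^2/(KT)$ to the last sum in \eqref{eq-Main}. Hence, at least half of the $KT$ steps have $\theta \ge \frac12$, and
$$
\gamma\sum_j\tau_j \;\ge\; \gamma K/4 \;=\; 12 .
$$
By convexity and \eqref{eq-Main}, $f(x_+) - f^* \le 6\Delta/12$. Finally, $\gamma\sum_j\tau_j\pi_j = \pi_0 - \pi_K \le 1$. Thus, \eqref{eq-Norm} gives $\|x_+\| \le \frac1{12}\|x_0\| + 1440r \le 1615r$.
\end{proof}

\section{Complexity of the minimization process}\label{sc-Comp}

The complete method starts from the point of Lemma~\ref{lm-First}, with $\Delta = \Lambda LD^3$. While $\Delta>\epsilon$, it applies the stage \eqref{met-Stage} to the current point and halves $\Delta$.

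\begin{theorem}\label{th-Up}
Let $3 \le p \le \infty$, $n \ge 2$, and $\omega = LR^3/\epsilon$. This method finds a point with error at most $\epsilon$, and the number of its calls does not exceed
$$
C\Bigl(1 + n^\nu\omega^{\frac{1}{3+3\mu}}\Bigr) \ \text{ for } \omega \le 1, \qquad
C\Bigl(n^\nu\omega^{\frac{1+2\mu}{4+4\mu}} + \omega^{\frac12}\Bigr) \ \text{ for } \omega \ge 1 .
$$
It uses the derivatives of $f$ at only $O(\ln n + \omega^{1/2})$ points.
\end{theorem}

\begin{proof}
At the first stage, $r = D$, and the assumptions of Theorem~\ref{th-Stage} hold by Lemma~\ref{lm-First}. From one stage to the next, $r$ decreases by a factor of at most $2^{1/3}$. Since $1615\cdot2^{1/3} < 2100$, these assumptions hold at all stages.

Put $\chi = \Lambda LR^3/\Delta$. This value starts from $n^{-3\mu}$, doubles after each stage, and is less than $\Lambda\omega$ at every executed stage. If $\chi \le 1$, then $r = R\chi^{-1/3} \le D$, $K = 48$, and
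$$
KT \;\le\; 96\,(D/r)^{\frac1{1+\mu}} \;=\; 96\,n^\nu\chi^{\frac{1}{3+3\mu}}.
$$
If $\chi>1$, then $r = R$, $K \le 96\chi^{1/2}$, and
$$
KT \;\le\; K + 2n^\nu K^{\frac{1+2\mu}{2+2\mu}} \;\le\; C\Bigl(\chi^{\frac12} + n^\nu\chi^{\frac{1+2\mu}{4+4\mu}}\Bigr).
$$
A stage makes $K + KT$ calls at $K$ points. It remains to sum the geometric progressions. For $\omega \le 1$, stages with $\chi>1$ occur only if $\omega > 1/\Lambda$, and then they cost at most $Cn^\nu$ in total.
\end{proof}

For $p=\infty$, this is the bound \eqref{eq-IntroInf}. Note that $\frac92 - \frac3p = 3+3\mu$, and that at least one call is always needed. Hence, Theorems~\ref{th-Lp} and~\ref{th-Up} give the precise form of \eqref{eq-IntroLp}.

\begin{corollary}\label{cor-Tight}
Let $3 \le p \le \infty$, $n \ge 3$, $q = \min\{p,\ln n\}$, and $\omega \le 1$. Then
$$
c\Bigl(1 + n^\nu(\omega/q^2)^{\frac{1}{3+3\mu}}\Bigr) \;\le\; \Num(\epsilon) \;\le\; C\Bigl(1 + n^\nu\omega^{\frac{1}{3+3\mu}}\Bigr).
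$$
\end{corollary}

Finally, let us check the other end of the range for $p=\infty$. The following bound is essentially known \cite{GN,CGM}. We include a proof since we need its unconstrained version.

\begin{lemma}\label{lm-End}
For $p=\infty$ and $n \ge 55$, we have $\Err(n-2) \ge cLR^3/(n\ln n)^2$.
\end{lemma}

\begin{proof}
Let $q = \ln n > 4$ and $\eta = 1/(4n)$. Let $x_1,\dots,x_{n-2}$ be the points of the calls, and let $x_{n-1}$ be the output. Given $x_t$, choose an unused index $i_t$ with the largest $|x_t^{(i_t)}|$, and let $s_t \in \{\pm1\}$ be the sign of this coordinate. Put $l_0(x) = -1$ and $l_t(x) = s_tx^{(i_t)} - 2t\eta$. Define $f(x)$ by the equation
$$
\sum_{t=0}^{n-1}w_t^q = 1, \qquad w_t = \frac1\eta\max\{l_t(x) - f(x), 0\}.
$$
The epigraph of $f$ is convex, and $f \ge \max_tl_t - \eta$. By H\"older's inequality, $1 \le \sum_tw_t^{q-j} \le e^j$ for $j = 1,2,3$. Differentiating the equation three times in directions from the unit cube, we successively get
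$$
|Df| \le 1, \qquad |D^2f| \le Cq/\eta, \qquad |D^3f| \le Cq^2/\eta^2 .
$$
Thus, $L \le C(n\ln n)^2$.

For $j>t$, we have $l_j(x_t) \le l_t(x_t) - 2\eta < f(x_t)$. Hence, near $x_t$, the function $f$ does not depend on the later choices, and the answers are consistent. The minimum $f^* = -1-\eta$ is attained at $x^* = -2\sum_ts_te_{i_t}$, so $R=2$. It remains to note that $f(x_{n-1}) \ge -(2n-1)\eta > -\frac12$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor-Tight} and Lemma~\ref{lm-End}, the bound \eqref{eq-IntroInf} is tight up to logarithms at $\omega = 1$ and at $\omega = C(n\ln n)^2$. Hence, any bound $O(n^\alpha\omega^\beta)$ that is valid between these values has $\alpha \ge \frac13$ and $\alpha + 2\beta \ge 1$. Therefore, $(n\omega)^{1/3}$ is the smallest bound of this form for $1 \le \omega \le n^2$. This does not exclude better bounds of another form inside this range. It also remains open whether Theorems~\ref{th-Reg}--\ref{th-All} hold for randomized methods.
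\end{remark}

\begin{thebibliography}{99}

\bibitem{ABJS} D. Adil, B. Bullins, A. Jambulapati, and A. Sidford. Convex optimization with $p$-norm oracles. arXiv preprint, 2024.

\bibitem{AKPS} D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{SODA}, 2019.

\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.

\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{NeurIPS}, 2022.

\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.~T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem{CKMST} P. Christiano, J. Kelner, A. Madry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011.

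\bibitem{CGM} J.~P. Contreras, C. Guzm\'an, and D. Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

\bibitem{Doi} N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.

\bibitem{DN20} N. Doikov and Yu. Nesterov. Convex optimization based on global lower second-order models. In \emph{NeurIPS}, 2020.

\bibitem{DN} N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. arXiv preprint, 2021; \emph{Mathematical Programming}, 204, 2024.

\bibitem{EV} A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In \emph{ICML}, 2019.

\bibitem{FJ} T. Figiel and W.~B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon--Lewis constant. \emph{Israel Journal of Mathematics}, 37, 1980.

\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

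\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948.

\bibitem{Mis} K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem{Nem} A. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8, 1992.

\bibitem{NP} Yu. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108, 2006.

\end{thebibliography}

\end{document}
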